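# The distance from ε-convex to convex functions, measured on subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract** In convergence estimates for non-convex bundle methods, ε-convexity of the objective acts like an error of size ε in the subgradients. We ask whether it is one, that is, whether the subgradients of an ε-convex function are approximate subgradients of some convex function. For $L$-Lipschitz functions on a Euclidean ball in $\mathbb R^n$, $n\ge2$, we determine the worst-case error in $p$-th mean over the ball, up to absolute constants, for all $1\le p\le\infty$. For $p\le2$ it is $\min\{L,(nL\varepsilon^2)^{1/3}\}$. For $p=\infty$ it is exactly $L$, however small $\varepsilon>0$ is. For a bundle of $k$ subgradients it is of order $\min\{L,(k-1)\varepsilon\}$.

## 1 Introduction

We consider Lipschitz functions $f$ which are ε-convex in the sense of Luc, Ngai and Théra [10]:

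$$f(sx+(1-s)y)\le sf(x)+(1-s)f(y)+\varepsilon s(1-s)\|x-y\|,\qquad 0\le s\le1. \tag{1}$$

Noll [13] minimizes such functions by a bundle method with subgradients drawn from

$$\partial_{[t]}f(x)=\partial f(x)+tB,$$

where $\partial f$ is the Clarke subdifferential and $B$ the closed Euclidean unit ball. With exact function values, accumulation points are critical up to $t+(\varepsilon+t)/(\tilde\gamma-\gamma)$, where $\gamma<\tilde\gamma$ are parameters of the method. In the numerator, non-convexity and noise are simply added. This suggests asking whether non-convexity is itself noise. Is there a *convex* $h$ with $\partial f(x)\subset\partial_{[t]}h(x)$ for all or most $x$, and how small can $t$ be?

Let $U$ be the open unit ball of $\mathbb R^n$, $\mu$ the uniform probability measure on $U$, and $\|\cdot\|_p$ the norm of $L^p(\mu)$. Let $\mathscr F$ be the class of $L$-Lipschitz ε-convex functions on $U$, where $L,\varepsilon>0$, and put

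$$D_p=\sup_{f\in\mathscr F}\ \inf_{h:U\to\mathbb R\text{ convex}}\|\nabla f-\nabla h\|_p,\qquad \sigma=\min\{1,n\varepsilon^2/L^2\}.$$

By scaling, any other Euclidean ball gives the same value. We prove that for all $n\ge2$ and $1\le p\le\infty$,

$$c\,L\,\sigma^{1/\max\{3,p+1\}}\le D_p\le 6\,L\,\sigma^{1/\max\{3,p+1\}}, \tag{2}$$

with an absolute constant $c>0$. So the worst-case mean error is of order $\varepsilon^{2/3}$ rather than $\varepsilon$. It grows like $n^{1/3}$, and it is of order $L$ once $n\ge L^2/\varepsilon^2$. In particular, the theory in [13] cannot be obtained by reading $f$ as a convex function with noise $O(\varepsilon)$.

Stability of convexity goes back to Hyers and Ulam [8], who allow a constant defect in the convexity inequality and approximate function values. The best constants are found in Dilworth *et al.* [4]. The closest predecessor of our work is Páles [14], who treats (1) on an interval and decomposes $f$ into a convex function and a function with small Lipschitz constant. We know of no earlier study of $D_p$ for $n\ge2$. A related contrast between the line and the plane occurs in martingale transport, see Brückerhoff and Juillet [1].

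Convex methods with inexact subgradients use either $\partial_{[t]}h$, as in Hare and Planiden [5], or the δ-subdifferential $\partial_\delta h$, as in Hintermüller [7] and Kiwiel [9]. Nedić and Bertsekas [12] combine both errors. Our upper bound rests on a mean square comparison of the two notions, which also addresses [13, Remark 1]. It is a relative of the square root estimate of Chazal *et al.* [2] for gradients of uniformly close convex functions, and is likewise proved along lines. We combine it with down-shifted tangents [13] and quadratic convexification, used in bundle methods by Hare and Sagastizábal [6]. The lower bound in high dimension uses many random facets, an idea familiar from Nazarov's work [11] on Gaussian perimeter.

Section 2 collects elementary facts. Section 3 compares the two approximate subdifferentials, and section 4 derives the upper bound. Section 5 treats finite bundles and $p=\infty$. Section 6 constructs the worst-case functions, and section 7 completes the proof of (2). Section 8 gives a lower $C^1$ example.

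## 2 Preparation

Every $f\in\mathscr F$ satisfies

$$f(y)\ge f(x)+g^\top(y-x)-\varepsilon\|y-x\|\qquad(x,y\in U,\ g\in\partial f(x)). \tag{3}$$

For $g=\nabla f(x)$ this follows from (1) as $s\to1$, and it passes to limits and convex combinations. All our examples come from the following observation.

**Lemma 1.** *Let $f=\max_i(h_i+a_i)$ be a finite maximum, where the $h_i$ are convex and the $a_i$ are $\eta$-Lipschitz. Then $f$ is $2\eta$-convex.*

*Proof.* With $z=sx+(1-s)y$ we have
$$s(a_i(z)-a_i(x))+(1-s)(a_i(z)-a_i(y))\le2\eta s(1-s)\|x-y\|.$$
Property (1) is preserved by adding convex functions and by taking maxima. □

For lower bounds it will suffice to consider Lipschitz $h$.

**Lemma 2.** *Let $f\in\mathscr F$ and let $h$ be convex on $U$. There is a convex $2L$-Lipschitz function $\tilde h$ on $\mathbb R^n$ with $\nabla\tilde h=\nabla h$ wherever $\|\nabla h\|\le2L$. It satisfies $\|\nabla f-\nabla\tilde h\|\le3\|\nabla f-\nabla h\|$ almost everywhere.*

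*Proof.* Put $\tilde h(y)=\inf_{x\in U}\{h(x)+2L\|y-x\|\}$. This is finite, convex, $2L$-Lipschitz, and below $h$. If $\|\nabla h(x)\|\le2L$, the tangent of $h$ at $x$ is also below $\tilde h$, so the gradients agree at $x$. At almost every other point, $\|\nabla f-\nabla h\|\ge L$ and $\|\nabla f-\nabla\tilde h\|\le3L$. □

*Remark 1.* For $n=1$ one has $D_p\le\varepsilon$ for all $p$, cf. [14]. Indeed, (3) gives $f'(x)\le f'(y)+2\varepsilon$ for $x<y$. Hence $h'(y)=\sup_{x\le y}f'(x)-\varepsilon$ is nondecreasing and within $\varepsilon$ of $f'(y)$.

## 3 Comparing the two approximate subdifferentials

For convex $h:\mathbb R^n\to\mathbb R$ and $\delta>0$ recall that

$$\partial_\delta h(x)=\{g: h(y)\ge h(x)+g^\top(y-x)-\delta\text{ for all }y\}.$$

Let $e_\delta(x)$ be the least $t$ with $\partial_\delta h(x)\subset\partial_{[t]}h(x)$. In [13, Remark 1] the order $e_\delta=O(\delta^{1/2})$ is computed for quadratics and expected wherever there is curvature. We show that it holds in mean square for every Lipschitz convex function.

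**Lemma 3.** *Let $\phi:\mathbb R\to\mathbb R$ be convex, and suppose $\partial_\delta\phi(s)=[g_-(s),g_+(s)]\subset[\alpha,\beta]$ for all $s$ in an interval $I$. Then $\int_I(g_\pm-\phi')^2\,ds\le2\delta(\beta-\alpha)$ for either sign.*

*Proof.* By symmetry we treat $g_+$. Let $\phi'$ denote the right derivative. Fubini's theorem gives

$$\int_I(g_+-\phi')^2ds=2\int_\alpha^\beta\int_{I_g}(g-\phi'(s))\,ds\,dg,\qquad I_g=\{s\in I:\phi'(s)<g\le g_+(s)\}.$$

If $I_g\ne\emptyset$, then $G(s)=\phi(s)-gs-\inf_r(\phi(r)-gr)$ is finite, convex and nonnegative, and $I_g=\{s\in I:G'(s)<0,\ G(s)\le\delta\}$. This is an interval on which $G$ decreases within $[0,\delta]$. The inner integral is $\int_{I_g}(-G')\le\delta$. □

**Proposition 1.** *If $h$ is convex and $L$-Lipschitz on $\mathbb R^n$, then $\int e_\delta^2\,d\mu\le22\,nL\delta$.*

*Proof.* i) Since $\partial_\delta h(x)\subset LB$, we have $e_\delta\le2L$. We may therefore assume $n\delta\le L$. Put $R=1+\delta/L$, so that $R^n\le e$.

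ii) Consider a line parallel to the $i$-th axis which meets $U$ in $(-a,a)$ and $RU$ in $(-A,A)$. Let $\phi$ be the restriction of $h$ to this line. From $A^2-a^2=R^2-1$ we get $A-a\ge(R-1)/A$. For $|s|<a$, testing the δ-subgradient inequality at $A$ gives

$$g_+(s)\le\frac{\phi(A)-\phi(s)+\delta}{A-s}\le\phi'(A-)+LA,$$

and symmetrically for $g_-$. Lemma 3 therefore applies on $(-a,a)$ with $\beta-\alpha=\phi''((-A,A))+2AL$, where $\phi''$ is the second derivative as a measure.

iii) The $i$-th component of any $g\in\partial_\delta h(x)$ lies in $\partial_\delta\phi(x_i)$. So at points of differentiability, $e_\delta^2$ is at most the sum over the $n$ axes of $(g_+-\phi')^2+(g_--\phi')^2$. Integrating over the lines gives

$$\int_Ue_\delta^2\,dx\le4\delta\big(\Delta h(RU)+nL\operatorname{vol}(RU)\big).$$

The divergence theorem, applied to mollifications of $h$, bounds the measure $\Delta h(RU)$ by $L$ times the area of the sphere of radius $R$. This is at most $nL\operatorname{vol}(RU)$. Hence $\int e_\delta^2d\mu\le8R^nnL\delta\le22\,nL\delta$. □

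*Remark 2.* For $n\delta\le L$ the order is optimal. With $h(x)=L[\|x\|-1]_+$ we have $e_\delta\ge L$ on the shell $1-\delta/L<\|x\|<1$, whose measure is at least $(1-e^{-1})n\delta/L$.

## 4 A convex model from down-shifted tangents

**Proposition 2.** *Let $f\in\mathscr F$, $0<\kappa\le L$ and $\delta=\varepsilon^2/(2\kappa)$. There is a convex $2L$-Lipschitz function $h$ on $\mathbb R^n$ with*

$$\partial f(x)+\kappa x\subset\partial_\delta h(x)\qquad\text{for all }x\in U.$$

*Consequently $\partial f(x)\subset\partial_{[\kappa+e_\delta(x)]}h(x)$, where*

$$e_\delta\le4L,\qquad\int e_\delta^2\,d\mu\le22\,nL\varepsilon^2/\kappa. \tag{4}$$

*Proof.* Put $F=f+\frac\kappa2\|\cdot\|^2$. Shift all tangents of $F$ down by $\delta$ and take their envelope:

$$h(y)=\sup\{F(x)+(g+\kappa x)^\top(y-x)-\delta:\ x\in U,\ g\in\partial f(x)\}.$$

Since $\frac\kappa2s^2-\varepsilon s\ge-\delta$ for all $s$, (3) shows $h\le F$ on $U$. Thus $h$ is finite, convex and $(L+\kappa)$-Lipschitz. Replacing $F(x)$ by the smaller value $h(x)$ in the definition shows $g+\kappa x\in\partial_\delta h(x)$. Proposition 1 gives (4). □

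**Corollary 1.** *The upper bound in (2) holds for all $n\ge1$. Moreover, for $f\in\mathscr F$ and $0<t\le L$ there is a convex $h$ with $\partial f(x)\subset\partial_{[t]}h(x)$ outside a set of $\mu$-measure at most $176\,nL\varepsilon^2/t^3$.*

*Proof.* If $\sigma=1$ or $p=\infty$, take $h=0$. Otherwise we may assume $p\ge2$, and we choose $\kappa=L\sigma^{1/(p+1)}$. By (4),

$$\|e_\delta\|_p^p\le(4L)^{p-2}\cdot22\,\sigma L^3/\kappa=\tfrac{22}{16}(4\kappa)^p.$$

Hence $\|\nabla f-\nabla h\|_p\le\kappa+\|e_\delta\|_p\le6\kappa$. For the second statement choose $\kappa=t/2$ and apply Chebyshev's inequality to $\{e_\delta>t/2\}$. □

## 5 Analysis of finite bundles

An algorithm sees only finitely many subgradients. Call $t$ *sufficient for $k$ calls* if the following holds: for every $f\in\mathscr F$, all $x_1,\dots,x_k\in U$ and all $g_i\in\partial f(x_i)$, some convex $h$ has $g_i\in\partial_{[t]}h(x_i)$ for every $i$. Let $T_k$ be the infimum of these $t$.

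**Theorem 1.** *Let $n\ge2$. Then $D_\infty=L$, and for $k\ge2$,*

$$\tfrac14\min\{L,(k-1)\varepsilon\}\le T_k\le\min\{L,(k-1)\varepsilon\}.$$

*Proof.* i) The choice $h=0$ shows $T_k\le L$ and $D_\infty\le L$. Next put $F=f+\varepsilon\sum_j\|\cdot-x_j\|$. Let $v_i$ be a subgradient of $\varepsilon\sum_{j\ne i}\|\cdot-x_j\|$ at $x_i$, so that $\|v_i\|\le(k-1)\varepsilon$. By (3), the plane $F(x_i)+(g_i+v_i)^\top(\cdot-x_i)$ is below $F$ on $U$. The maximum $h$ of these $k$ planes therefore has $g_i+v_i\in\partial h(x_i)$.

ii) For the lower bounds we may assume $\varepsilon\le L$. Let $0<\eta\le\varepsilon/2$ and $\lambda=\sqrt{L^2-\eta^2}$. For small $b>0$ let $a$ be the piecewise linear function with nodes $a(mb)=(-1)^m\eta b/2$, $m\in\mathbb Z$. Denote the first two coordinates by $x,y$, and put

$$f=|\lambda x+a(y)|.$$

By Lemma 1, $f\in\mathscr F$. The points $z_m=(-a(mb)/\lambda,mb,0,\dots,0)$, $1\le m\le k$, lie in $U$. All four vectors $(\pm\lambda,\pm\eta,0,\dots,0)$ are limits of gradients at $z_m$. Hence $g_m=((-1)^m\lambda,0,\dots,0)\in\partial f(z_m)$.

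iii) Suppose $h$ is convex, $v_m\in\partial h(z_m)$ and $\|v_m-g_m\|\le t$. Let $\beta_m$ be the second component of $v_m$. Monotonicity of $\partial h$ gives

$$0\le(v_{m+1}-v_m)^\top(z_{m+1}-z_m)\le-2(\lambda-t)\eta b/\lambda+(\beta_{m+1}-\beta_m)b.$$

Summing and using $\beta_k-\beta_1\le2t$, we obtain

$$t\ge\Big(\frac1\lambda+\frac1{(k-1)\eta}\Big)^{-1}. \tag{5}$$

For $\eta=\varepsilon/2$ we have $\lambda\ge L/2$, and the bound on $T_k$ follows.

iv) If $\|\nabla f-\nabla h\|_\infty\le t$, then $f-h$ is $t$-Lipschitz. By the sum rule, $\partial f\subset\partial_{[t]}h$ everywhere on $U$. So (5) bounds $D_\infty$ from below. Let $k\to\infty$ and then $\eta\to0$. □

## 6 Construction of worst-case functions

The mechanism is visible in $f=\max\{0,x+\delta\cos\omega y\}$, which is $2\delta\omega$-convex. A convex function can ignore the oscillation of the kink, and then its gradient is wrong on a strip of width about $\delta$. Or it can follow the kink, and then it needs curvature about $\delta\omega^2$ in the direction $y$. We make this alternative precise for functions with many kinks.

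From now on $c,C$ denote positive absolute constants which may change from line to line.

**Lemma 4.** *There are absolute constants $K,C$ with the following property. Let $n\ge2$, $0<\rho\le\frac14$, $0<\theta\le1$, and put*

$$w=\theta\rho/n,\qquad\delta=w\rho/4.$$

*Suppose $K\sqrt n\le\omega\le1/\delta$. Then there are a $2$-Lipschitz, $2\delta\omega$-convex function $f$ on $\mathbb R^n$ and a set $S\subset U$ with $\mu(S)\le C\theta$ such that, for every Lipschitz convex $h$, the difference $u=h-f$ satisfies*

$$1\le C\Big(\frac1{\theta\rho}\int_S\|\nabla u\|\,d\mu+\frac{\sqrt\rho\,\|\nabla u\|_2+\|\nabla u\|_1}{\delta\omega^2}\Big). \tag{6}$$

In both parts of the proof we build a linear functional which is nonnegative on convex functions and negative at $f$. Section 6.2 covers all $n\ge n_0$, for an absolute $n_0$. The constants in section 6.1 may therefore depend on $n$.

### 6.1 Bounded dimension

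i) Write $z=(x,y,z')\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. We work in the cube $Q=(-a,a)^n\subset U$, where $a=n^{-1/2}$. Put $J=\lfloor a/(2\rho)\rfloor$, $\ell_i(x)=i\rho x-i(i+1)\rho^2/2$, and

$$f(z)=\max_{-1\le i\le J}\big(\ell_i(x)+(-1)^i\delta\cos\omega y\big).$$

This function is 2-Lipschitz, and $2\delta\omega$-convex by Lemma 1.

For $0\le i\le J$ let $x_i^\pm=i\rho\pm w/2\in(-a,a)$. Note that $\ell_i-\ell_{i-1}=\rho(x-i\rho)$ and $w\le\rho/2$. So at $x_i^+$ the function $\ell_i$ exceeds every other $\ell_j$ by at least $\rho w/2=2\delta$, and $\ell_{i-1}$ does so at $x_i^-$. Hence

$$f(x_i^\pm,y,z')=\text{const}\pm(-1)^i\delta\cos\omega y.$$

Let $S$ be the union of the disjoint strips $\{z\in Q:x_i^-\le x\le x_i^+\}$. Their number lies between $a/(2\rho)$ and $2/\rho$, so $\mu(S)\le C\theta$.

ii) Fix a smooth $\psi\ge0$ with compact support in $(-a,a)$ and integral 1. For fixed $z'$ define

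$$\Lambda_i(v)=\sum_\pm\int v(x_i^\pm,y,z')\,\big[\psi(y)\big(1\pm(-1)^i\cos\omega y\big)\big]''\,dy.$$

The brackets are nonnegative, so $\Lambda_i(h)\ge0$. If $K$ is large, then
$$\Lambda_i(f)=-2\delta\omega^2\int\psi\cos^2\omega y\,dy\le-\delta\omega^2/2.$$
Therefore $\Lambda_i(u)\ge\delta\omega^2/2$.

iii) Put $\Phi(x)=\int u\psi''dy=-\int\partial_yu\,\psi'dy$. For almost every $z'$, the integrals of $|\Phi|$ and $|\Phi'|$ over $(-a,a)$ are at most $C\iint\|\nabla u\|\,dx\,dy$, the double integral being over $(-a,a)^2$. The same bound then holds for $\sup|\Phi|$. Since $|(\psi\cos\omega y)''|\le C\omega^2$, we get

$$\Lambda_i(u)\le C\iint\|\nabla u\|\,dx\,dy+C\omega^2\int_{-a}^a\int_{x_i^-}^{x_i^+}\|\nabla u\|\,dx\,dy.$$

Integrating over $z'$ and averaging over $i$ gives

$$\delta\omega^2\le C\|\nabla u\|_1+C\omega^2\rho\int_S\|\nabla u\|\,d\mu.$$

As $\rho/\delta=4n/(\theta\rho)$, this implies (6) for bounded $n$.

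### 6.2 Large dimension

To gain the dependence on $n$, we let different kinks oscillate in different directions. We mix the kinks at random, so that a convex function which follows them has to pay for curvature in all these directions together. Throughout, $n$ exceeds an absolute constant, which will not depend on $K$.

i) *Coordinates.* Let $l=\lfloor n/2\rfloor$ and $d=n-l-1$, so that $l,d\in[n/3,n/2]$. Write $z=(x,y)\in\mathbb R^{d+1}\times\mathbb R^l$ and $x=r\xi$, with $r=\|x\|$ and $\xi\in\mathbb S^d$. Under $\mu$ the direction $\xi$ has the uniform law $\nu$ and is independent of $(r,y)$.

The angle $\vartheta$ between $\xi$ and a fixed pole has density $m(\vartheta)=c_d\sin^{d-1}\vartheta$, where $c_d=O(\sqrt d)$. Let $M$ be its distribution function. We use

$$M(\vartheta)\le\frac{\tan\vartheta}{d}\,m(\vartheta)\quad(\vartheta<\pi/2),\qquad m(\rho)\le m(\vartheta)\le e^4m(\rho)\quad(\rho\le\vartheta\le\rho+8w). \tag{7}$$

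The first estimate follows by inserting $\cos s/\cos\vartheta\ge1$ in $\int_0^\vartheta m(s)\,ds$. The second follows from $1\le\sin\vartheta/\sin\rho\le1+8/n$.

Put $q=w\,m(\rho)$. By (7), $M(\rho+8w)\le C_1q/\theta$ for an absolute $C_1\ge1$. Also $lq/\theta\le m(\rho)\le m(\frac14)$, which tends to 0 as $n\to\infty$. We can therefore choose a multiple $N$ of $l$ with

$$\frac\theta{4C_1}\le Nq\le\frac\theta{2C_1}. \tag{8}$$

ii) *The function.* Choose independent uniform poles $a_1,\dots,a_N\in\mathbb S^d$, and let $\vartheta_i$ be the angle from $a_i$. Fix labels $j_i\in\{1,\dots,l\}$, each used $N/l$ times. Define

$$f(x,y)=\max\Big\{\|x\|\cos(\rho+2w),\ \max_{i\le N}\big(a_i^\top x+\delta\cos\omega y_{j_i}\big)\Big\}.$$

This is 2-Lipschitz and $2\delta\omega$-convex. We call the first entry the base function.

On each meridian issuing from $a_i$ consider the arc $\rho\le\vartheta_i\le\rho+4w$. Call the arc *free* if its initial point is at angular distance more than $\rho+8w$ from all other poles. Given $a_i$, each arc is free with probability at least $1-NM(\rho+8w)\ge\frac12$.

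Let $A_i$ be the union of the free arcs of $a_i$. Its points are at distance more than $\rho+4w$ from the other poles, so the $A_i$ are disjoint. Put $S=\{z\in U:\xi\in\bigcup_iA_i\}$. By (7) and (8), $\mu(S)\le4e^4Nq\le C\theta$.

Let $I^-=[\rho,\rho+w]$ and $I^+=[\rho+3w,\rho+4w]$. For $r\ge\frac12$ we have $rw\sin\rho\ge\delta$. Hence the $i$-th piece of $f$ is at least the base function when $\vartheta_i\le\rho+w$, and at most the base function when $\vartheta_i\ge\rho+3w$. For $\xi\in A_i$, $r\ge\frac12$ and all $y$ it follows that

$$f=a_i^\top x+\delta\cos\omega y_{j_i}\ \text{ if }\vartheta_i\in I^-,\qquad f=r\cos(\rho+2w)\ \text{ if }\vartheta_i\in I^+. \tag{9}$$

iii) *Cut-offs.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ which is 0 on $(-\infty,\frac12]$ and 1 on $[1,\infty)$. Put

$$\psi=\zeta\big(n(1-\|z\|^2)\big),\qquad\psi_j=\mathbf 1_{\{r\ge1/2\}}\,\zeta(9-ny_j^2)\,\psi.$$

These functions depend only on $(r,y)$, are smooth in $y$, and vanish near the boundary of $U$. Write $\partial_j=\partial/\partial y_j$. We have $|y_j|\le3/\sqrt n$ on the support of $\psi_j$, and $\int y_j^4d\mu\le3/n^2$. Differentiation therefore gives

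$$|\partial_j\psi_j|\le C\sqrt n,\quad|\partial_j^2\psi_j|\le Cn,\quad\|\nabla\psi\|_\infty\le Cn,\quad\|\partial_j^2\psi\|_2\le Cn. \tag{10}$$

The set $\{n(1-\|z\|^2)\ge1\}$ has measure $(1-1/n)^{n/2}\ge\frac12$. By Markov's inequality $\mu(ny_j^2>8)\le\frac18$. Finally $\mu(r<\frac12)\le\frac18$, because $r^2\to\frac12$ in probability as $n\to\infty$. So $\int\psi_jd\mu\ge\frac14$. Integrating $\psi_j\cos2\omega y_j$ by parts, we find for large $K$

$$\int\psi_j\cos^2\omega y_j\,d\mu\ge\tfrac18-C\sqrt n/\omega\ge\tfrac1{10}. \tag{11}$$

iv) *The functional.* Put $\chi^\pm(\vartheta)=\mathbf 1_{I^\pm}(\vartheta)\,m(\rho)/m(\vartheta)$ and $\chi_i^\pm=\chi^\pm(\vartheta_i)$. Then $\int\chi_i^\pm d\nu=q$. Define $\Lambda=\Lambda_0+\Lambda_1$ by

$$\Lambda_0(v)=\sum_i\int v\,(\chi_i^-+\chi_i^+)\,\partial_{j_i}^2\psi\,d\mu,$$

$$\Lambda_1(v)=\sum_i\int v\,\mathbf 1_{A_i}(\chi_i^--\chi_i^+)\,\partial_{j_i}^2\big(\psi_{j_i}\cos\omega y_{j_i}\big)\,d\mu.$$

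Together, the $i$-th terms test $v$ against $\partial_{j_i}^2$ of

$$(\chi_i^-+\chi_i^+)\psi+\mathbf 1_{A_i}(\chi_i^--\chi_i^+)\psi_{j_i}\cos\omega y_{j_i}.$$

This weight is nonnegative. On each line in the direction $y_{j_i}$ it is smooth with compact support. Hence $\Lambda(h)\ge0$ for convex $h$, and $\Lambda(u)\ge-\Lambda(f)$.

v) *The value at $f$.* Let $X=\sum_i\int_{A_i}\chi_i^-d\nu$. Integrating by parts twice and using (9) and (11), we get $\Lambda_1(f)\le-X\delta\omega^2/10$. Since $f$ is within $\delta$ of a function of $x$ alone, (10) gives
$$|\Lambda_0(f)|\le CNq\,n\delta\le CNq\,\delta\omega^2/K^2.$$

By ii), $X\le Nq$ and $\mathbb EX\ge Nq/2$. So $X\ge Nq/4$ with probability at least $\frac13$. On this event, for large $K$, (8) yields

$$-\Lambda(f)\ge c\,\theta\delta\omega^2. \tag{12}$$

vi) *Estimate of $\Lambda_1(u)$.* Let $v$ be Lipschitz on $\mathbb S^d$. On a free arc of $a_i$,

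$$\Big|\int(\chi^--\chi^+)\,v\,m\,d\vartheta\Big|=m(\rho)\Big|\int_{I^-}\big(v(\vartheta)-v(\vartheta+3w)\big)d\vartheta\Big|\le w\int_\rho^{\rho+4w}|\partial_\vartheta v|\,m\,d\vartheta.$$

Apply this to $v(\xi)=u(r\xi,y)$, for which $|\partial_\vartheta v|\le\|\nabla u\|$ almost everywhere. By (10), $|\partial_j^2(\psi_j\cos\omega y_j)|\le C\omega^2$. As the $A_i$ are disjoint, we obtain

$$|\Lambda_1(u)|\le C\omega^2w\int_S\|\nabla u\|\,d\mu. \tag{13}$$

vii) *Estimate of $\Lambda_0(u)$.* We split $\chi_i^-+\chi_i^+$ into its mean $2q$ and a remainder. Since the labels are balanced, the means contribute

$$\frac{2Nq}l\int u\,\Delta_y\psi\,d\mu=-\frac{2Nq}l\int\nabla_yu^\top\nabla_y\psi\,d\mu.$$

By (8) and (10), this is at most $C\theta\|\nabla u\|_1$ in modulus.

For the remainders put $P(\vartheta)=\int_0^\vartheta(\chi^-+\chi^+-2q)\,m$, so that $P(0)=P(\pi)=0$. Let $V_i(\xi)$ be $P(\vartheta_i)/m(\vartheta_i)$ times the unit tangent at $\xi$ to the meridian from $a_i$. Integration by parts along meridians shows that the remainders contribute

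$$-\int r\,Z^\top\nabla_xu\,d\mu,\qquad\text{where } Z=\sum_i(\partial_{j_i}^2\psi)\,V_i.$$

Thus

$$|\Lambda_0(u)|\le C\theta\|\nabla u\|_1+\|Z\|_2\|\nabla u\|_2. \tag{14}$$

viii) *Estimate of $Z$.* Fix $\xi$. The vectors $V_i(\xi)$ are independent. They have mean zero, because the isometry which fixes $\xi$ and negates $\xi^\perp$, applied to $a_i$, negates $V_i(\xi)$. Their second moment is $\int_0^\pi P^2/m\,d\vartheta$, which we now bound.

On $[0,\rho]$ we have $|P|=2qM$, and $M^2/m\le1/d$ by (7). The interval $[\pi-\rho,\pi]$ is symmetric. Since $m(\rho)\le1$, these two intervals contribute at most $Cq^2/(n\,m(\rho))$.

In between we use $|P|\le2q$. On $(0,\pi/4]$ we have $(\log m)'\ge d-1$. Moreover $m$ increases up to $\pi/2$, and $\pi/4-\rho\ge\frac12$. Therefore

$$\int_\rho^{\pi-\rho}\frac{d\vartheta}m\le\frac2{m(\rho)}\Big(\frac1{d-1}+e^{-(d-1)/2}\Big)\le\frac C{n\,m(\rho)}.$$

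Altogether the second moment is at most $Cq^2/(n\,m(\rho))=Cqw/n$. With (8) and (10) this gives

$$\mathbb E\|Z\|_2^2\le CNn^2\cdot qw/n=CNq\,\theta\rho\le C\theta^2\rho.$$

By Markov's inequality, $\|Z\|_2\le C\theta\sqrt\rho$ with probability at least $\frac34$.

ix) *Conclusion.* Since $\frac13+\frac34>1$, some choice of poles satisfies both this bound and (12). The choice does not depend on $h$. Combining (12)–(14) with $\Lambda(u)\ge-\Lambda(f)$, we have

$$c\,\theta\delta\omega^2\le C\omega^2w\int_S\|\nabla u\|\,d\mu+C\theta\big(\sqrt\rho\,\|\nabla u\|_2+\|\nabla u\|_1\big).$$

Divide by $\theta\delta\omega^2$ and use $w/\delta=4/\rho$. This gives (6) and completes the proof of Lemma 4. □

## 7 The distance to convexity

**Theorem 2.** *There is an absolute constant $c>0$ such that for all $n\ge2$, $L,\varepsilon>0$ and $1\le p\le\infty$, with $\sigma=\min\{1,n\varepsilon^2/L^2\}$,*

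$$c\,L\,\sigma^{1/\max\{3,p+1\}}\le D_p\le6\,L\,\sigma^{1/\max\{3,p+1\}}.$$

*Proof.* i) The upper bound is Corollary 1, and $p=\infty$ is covered by Theorem 1. For the remaining lower bounds we may assume $L=2$ by homogeneity. By Lemma 2 it suffices, at the cost of a factor 3, to consider 4-Lipschitz $h$.

We apply Lemma 4 with $\omega=\delta^{-1}\sqrt{\sigma/n}$. Then $\delta\omega\le1$ and $2\delta\omega\le\varepsilon$, so that $f\in\mathscr F$. Moreover

$$\frac\omega{\sqrt n}=\frac{4\sqrt\sigma}{\theta\rho^2},\qquad\delta\omega^2=\frac{4\sigma}{\theta\rho^2}. \tag{15}$$

It remains to choose $\theta$ and $\rho$. Let $\rho_0=\min\{\frac14,K^{-1/2}\}$.

ii) For $1\le p\le2$ it is enough to treat $p=1$. Choose $\theta=1$ and $\rho=\rho_0\sigma^{1/3}$. By (15), $\omega\ge K\sqrt n$ and $\delta\omega^2\ge\rho$. Put $\eta=\|\nabla u\|_1$. Since $\|\nabla u\|\le6$ almost everywhere, $\|\nabla u\|_2^2\le6\eta$. Now (6) gives

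$$1\le C\big(2\eta/\rho+\sqrt{6\eta/\rho}\big).$$

Hence $\eta\ge c\rho=c\rho_0\sigma^{1/3}$.

iii) For $2\le p<\infty$ choose $\rho=\rho_0$ and $\theta=\sigma^{p/(p+1)}\le\sqrt\sigma$. By (15), $\omega\ge K\sqrt n$ and $\delta\omega^2\ge\sigma/\theta=\theta^{1/p}$. Put $\eta=\|\nabla u\|_p$. Hölder's inequality gives $\int_S\|\nabla u\|d\mu\le C\theta^{1-1/p}\eta$. So (6) implies $1\le C\theta^{-1/p}\eta$, that is, $\eta\ge c\,\sigma^{1/(p+1)}$. □

*Remark 3.* In high dimension the discrepancy is not confined to a thin set. Let $n\ge L^2/\varepsilon^2$, and take the function $f$ from part ii), rescaled to Lipschitz constant $L$. For convex $h$ put $E=\{\|\nabla f-\nabla h\|>cL/2\}$, with $c\le1$ from Theorem 2. Lemma 2 gives
$$cL\le\|\nabla f-\nabla\tilde h\|_1\le cL/2+3L\,\mu(E).$$
So every convex function misses the gradient of $f$ by more than $cL/2$ on at least the proportion $c/6$ of the ball.

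## 8 Example of a lower $C^1$ function

A lower $C^1$ function is, for every $\varepsilon>0$, ε-convex on all sufficiently small balls around a given point [3]. By Corollary 1 its gradient is then close in $p$-th mean to that of a convex function, for each $p<\infty$. On the other hand, [13, Remark 7] warns against thinking of these functions as nearly convex. The following example confirms the warning for $p=\infty$.

Let $a(y)=y^3\cos(1/y)$, with $a(0)=0$, and put

$$f(x,y)=|x+a(y)|.$$

This is a maximum of two $C^1$ functions. We claim that for $t<1$ no convex $h$ satisfies $\partial f\subset\partial_{[t]}h$ on a neighborhood of the origin.

Suppose one did. Put $y_m=1/(m\pi)$ and $z_m=(-a(y_m),y_m)$. Then $(-1)^m(1,a'(y_m))\in\partial f(z_m)$. For large $m$ choose $v_m\in\partial h(z_m)$ within $t$ of this vector, and let $\beta_m$ be its second component. As in the proof of Theorem 1, monotonicity gives

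$$\beta_m-\beta_{m+1}\ge2(1-t)\,\frac{y_m^3+y_{m+1}^3}{y_m-y_{m+1}}\ge\frac{2(1-t)}{\pi^2m}.$$

The right hand side is not summable, while the $\beta_m$ are bounded. This proves the claim.

The Lipschitz constant of $f$ on small balls around the origin tends to 1. In this limit, therefore, no convex function approximates the subgradients of $f$ uniformly better than $h=0$.
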